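# Rational Empirical Choice: An Impossibility Theorem and the Price of Transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical decision theory replaces a choice function on unknown acts by an empirical choice function on observed protocols. The population choice functions it approximates are path independent: the order in which options are screened does not affect the result. We ask whether an empirical choice function can share this property. Call it *local* if its choice from a menu uses only the trials of the actions on that menu. We show that (I) a local, path independent, consistent approximator exists if and only if the agent maximizes the expectation of a single utility function. This excludes stochastic dominance on as few as three consequences. (II) Bounding the imbalance between trial numbers restores existence, and a series test determines the attainable accuracy. If trial numbers may differ by one percent, detecting a utility gap $\delta$ takes about $e^{1/\delta}$ trials rather than about $\delta^{-2}$. (III) With equal trial numbers, the cost is governed by the squared length of the longest separated dominance chain. On a real interval, no number of trials lets a transitive rule reliably detect every stochastic dominance of Kolmogorov distance at least $1/4$.

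## 1. Introduction

This article concerns the *empirical decision problems* (EDPs) of Jansen, Schollmeyer, Augustin and Rodemann (2025). The agent in an EDP holds a *protocol* recording what each action has yielded in past trials. An *empirical choice function* (ECF) selects actions from each menu on the basis of the corresponding sub-protocol. It is a *consistent approximator* if its selections eventually agree with those the agent would make knowing the distributions. We ask whether such an agent can also choose rationally while still learning. The following example will accompany the discussion.

**Example 1.** A buyer grades deliveries as faulty, acceptable or excellent, and compares suppliers by first-order stochastic dominance (FSD). For each supplier she records the share of deliveries that were at least acceptable and the share that were excellent. Suppliers 1, 2 and 3 have the records
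$$(0.90,\,0.30),\qquad(0.70,\,0.31),\qquad(0.50,\,0.32).$$
To allow for noise, she ignores disadvantages below $0.015$. So 1 eliminates 2 and 2 eliminates 3, but 1 does not eliminate 3. If she starts by comparing 1 and 2, she ends with $\{1,3\}$. If she starts by comparing 2 and 3, she ends with $\{1\}$. Could a better rule avoid this and still learn the true dominance relation?

### 1.1 Motivation and Background

The buyer's rule is the regularized ECF of Jansen et al. (2025, Theorem 1). Its tolerance has a purpose: one distribution can dominate another while tying with it on some criterion, and samples do not reproduce ties. That tolerances cause intransitivity has been known since Luce (1956) and Tversky (1969). What is unclear is whether the fault lies with this particular regularization or with learning from protocols as such.

The distinction matters because the theory is prescriptive. Its target choice functions are generated by a partial order, and one would like its finite-sample advice to have the same structure.

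### 1.2 Related Work

A first line of work concerns the transitivity of statistical comparisons. Fey and Clarke (2012) derive an Arrow-type theorem for rank-based multiple comparisons. Lumley and Gillen (2016) show that tests which order distributions transitively are, under regularity conditions, comparisons of a real-valued summary. Hązła et al. (2020) discuss comparisons of dice that always yield a linear order, and Gordienko et al. (2026) study Arrow's theorem in multi-criteria benchmarking. In our problem, the order on distributions is transitive from the outset, incomparability is allowed, and the rule may use the data in any way. The obstruction comes from sampling.

A second line, going back to Aumann (1962) and Schmeidler (1971), shows that strong enough continuity forces a nontrivial preorder to be complete (see also Dubra, 2011; Galaabaatar et al., 2019). Our Theorem 1 reaches the same conclusion from statistical premises, and the geometry of Lemma 2 is of the kind used there. However, we assume no continuity of the rule, and consistency alone is compatible with incompleteness.

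Our constructions borrow three devices. These are shrinking tolerances for deciding with finitely many errors (Cover, 1973; Dembo and Peres, 1994), interval orders (Fishburn, 1970), and the widening of a dominance cone (Henig, 1982; Leshno and Levy, 2002). Lemma 3 is a relative of the classical $3/4$ bound for cycles of independent random variables (Usiskin, 1964; Trybuła, 1965). To our knowledge, the three theorems below are new.

### 1.3 Contribution and Outline

Section 2 introduces locality and path independence. Section 3 shows that each is compatible with consistency, but that both together are so only under expected utility (Theorem 1). Section 4 treats protocols of bounded imbalance and gives a necessary and sufficient condition for a detection rate to be attainable (Theorem 2). Section 5 treats equal trial numbers and bounds the required number from both sides by the height of the preference order (Theorem 3). Section 6 concludes, and the Appendix contains the proofs.

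## 2. The Setting: Empirical Choice Functions and Their Rationality

### 2.1 Preferences and Protocols

Let the consequence space $C$ be standard Borel. Let $\mathcal F=\{f_1,f_2,\dots\}$ be a countable class of measurable utilities $f_j:C\to[0,1]$, with repetitions allowed. For a law $P$ on $C$, write $Pf=\int f\,dP$ and set
$$P\succsim Q\iff Pf\ge Qf\ \text{ for all }f\in\mathcal F.$$
The strict and symmetric parts are $\succ$ and $\sim$. **We assume throughout that $P\succ Q$ for at least one pair of laws.**

Countability is a mild restriction. For instance, FSD on $\mathbb R^d$ is generated by the indicators of finite unions of open upper orthants with rational corners.

We fix a *gauge*. By this we mean a measurable $u:C\to[0,1]$ such that $P\succsim Q$ implies $Pu\ge Qu$, and $P\succ Q$ implies $Pu>Qu$. One example is $u=\sum_j2^{-j}f_j$. If $\succsim$ is complete, then $P\succsim Q\iff Pu\ge Qu$. Thus $\succsim$ is complete exactly when it is an expected utility order.

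The actions are $1,\dots,q$, with $q\ge3$, and have arbitrary unknown laws $P_1,\dots,P_q$. Any such laws arise from latent acts, namely the coordinates on the state space $C^q$. A protocol with trial numbers $\mathbf z=(z_1,\dots,z_q)$ consists of samples $x_i\in C^{z_i}$. These are initial segments of independent i.i.d. sequences with laws $P_i$. We put $\underline z=\min_iz_i$, and we write $xf$ for the average of $f$ over a sample $x$.

An ECF is a rule, fixed before the data are seen, that assigns to each menu $M\subseteq\{1,\dots,q\}$ a set $\widehat{ch}(M)\subseteq M$. This set is a universally measurable function of $\mathbf z$ and the sub-protocol $(x_i)_{i\in M}$. Its target is
$$ch(M)=\{i\in M:\text{ there is no }j\in M\text{ with }P_j\succ P_i\}.$$

The ECF is a **consistent approximator** if, for all laws, almost surely $\widehat{ch}=ch$ whenever $\underline z$ is large enough. It is **weakly consistent** if, for all laws, $\Pr(\widehat{ch}=ch)\to1$ as $\underline z\to\infty$. The first property implies the second.

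### 2.2 Two Requirements

**Definition 1.** An ECF is **local** if $\widehat{ch}(M)$ does not depend on the trial numbers $z_j$ with $j\notin M$.

In Example 1, locality says that the verdict between suppliers 1 and 3 does not depend on how often supplier 2 was tried. Jansen et al. do not require this, as their tolerance is a function of $\underline z$.

**Definition 2** (Plott, 1973). An ECF is **path independent** if, on every protocol and for all menus $M,M'$,
$$\widehat{ch}(M\cup M')=\widehat{ch}\bigl(\widehat{ch}(M)\cup M'\bigr).$$

Selecting the maximal elements of a strict partial order is path independent. Conversely, say that $i$ **beats** $j$ if $\widehat{ch}(\{i,j\})=\{i\}$. Under path independence this relation is transitive. Indeed, if $i$ beats $j$ and $j$ beats $l$, then
$$\widehat{ch}(\{i,l\})=\widehat{ch}(\{i,j,l\})=\widehat{ch}(\{i,j\})=\{i\}.\tag{1}$$
Our negative results use path independence only through (1).

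## 3. Rational Estimation in EDPs

We first allow the trial numbers to grow in any way, as the definition of a consistent approximator does.

**Theorem 1.**

i) *There is always a local consistent approximator that selects the maximal elements of an acyclic relation. There is also always a path independent consistent approximator.*

ii) *A consistent approximator that is both local and path independent exists if and only if $\succsim$ is an expected utility order.*

iii) *Let $\succsim$ be incomplete, and let an ECF be local and weakly consistent. For every $\eta>0$ and $k_0\in\mathbb N$, there are laws $P_1,P_2,P_3$ and $k\ge k_0$ such that, for $z_2=k$ and all sufficiently large $z_1,z_3$,*
$$\Pr(1\text{ beats }2,\ \ 2\text{ beats }3,\ \ 1\text{ does not beat }3)\ge1-\eta.$$

iv) *Even under expected utility, no local weakly consistent ECF selects, on every protocol, the best elements of a complete preorder.*

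*Proof.* See Appendix. □

So a local, consistent agent can always avoid cycles. She can keep strict preference transitive only if she maximizes expected utility, and she can never rank all actions by a complete preorder. Part iii) shows that the violations cannot be confined to small samples or to improbable protocols.

**Example 2.** Suppose the three suppliers have the true values $(0.9,e)$, $(0.7,e)$ and $(0.5,e)$. Consistency forces the buyer to accept that some *finite* record of supplier 2 lies below typical long records of supplier 1 and above those of supplier 3. A finite record cannot determine $e$ exactly, so one record must play this role for two values $e<e'$. Transitivity then makes $(0.9,e)$ beat $(0.5,e')$ however long their records become, although the two are incomparable.

## 4. Rationality with Nearly Balanced Protocols

Example 2 compares a short record with much longer ones. It is therefore natural to ask what happens if such protocols are ruled out.

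Let $b:\mathbb N\to\mathbb N=\{1,2,\dots\}$ be nondecreasing. Call a protocol **$b$-balanced** if $\max_iz_i\le\underline z+b(\underline z)$. The **ladder** of $b$ is the sequence
$$n_0=1,\qquad n_{k+1}=n_k+b(n_k).$$
In this section, locality, path independence and consistency are required only on $b$-balanced protocols.

**Definition 3.** An ECF has **resolution** $\delta:\mathbb N\to(0,\infty)$ if, for all $i\ne j$, the probability that $i$ beats $j$ tends to one as $m=\min(z_i,z_j)\to\infty$. The convergence must be uniform over the admitted $\mathbf z$ and over all laws with
$$P_i\succsim P_j\quad\text{and}\quad P_iu-P_ju\ge\delta(m).$$

The acyclic rule of Theorem 1 i) has resolution of order $\sqrt{\log n/n}$ on all protocols. Under expected utility, so does the path independent rule of part ii). For all other preferences we have the following.

**Theorem 2.** *Let $\succsim$ be incomplete. Let $\delta$ be nonincreasing, with $\delta(n)\to0$ and $n\delta(n)^2/\log n\to\infty$. On $b$-balanced protocols, a local, path independent, consistent approximator with resolution $\delta$ exists if and only if*
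$$\sum_{k=0}^\infty\delta(n_k)=\infty.\tag{2}$$
*Condition (2) remains necessary under weak consistency and without the assumption $n\delta(n)^2/\log n\to\infty$.*

*Proof.* See Appendix. □

The criterion depends neither on the preference order nor on the gauge. To see where it comes from, note that a short record can be linked to a long one by climbing the ladder. Step $k$ uses up a utility gap of $\delta(n_k)$. If these gaps are summable, the whole ladder can be climbed within a bounded utility range, and the contradiction of Example 2 returns.

Computing the ladders gives the following special cases, where $a>0$.

| Permitted imbalance $b(n)$ | Ladder | Resolution | Attainable |
|---|---|---|---|
| $\lceil\sqrt n\rceil$ | $n_k\asymp k^2$ | $n^{-a}$ | for all $a<1/2$ |
| $\lceil n^\beta\rceil$, $\frac12<\beta<1$ | $n_k\asymp k^{1/(1-\beta)}$ | $n^{-a}$ | iff $a\le1-\beta$ |
| $\lceil\gamma n\rceil$, $\gamma>0$ | $\log n_k\asymp k$ | $(\log n)^{-a}$ | iff $a\le1$ |
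| $n^2$ | $\log\log n_k\asymp k$ | $(\log\log n)^{-a}$ | iff $a\le1$ |

**Example 3.** Suppose the buyer's numbers of deliveries may differ by one percent. If she accepts intransitivity, she detects dominance with gap $\delta$ from $O(\delta^{-2}\log(1/\delta))$ deliveries. If she wants a local, path independent, consistent rule, then $\exp(1/\delta)$ deliveries suffice as $\delta\to0$, but $\exp(\delta^{-c})$ do not, for any $c<1$.

## 5. Rationality with Equal Trial Numbers

Now let every action be tried exactly $n$ times, so that locality is automatic. We measure gaps in the pseudometric used by Jansen et al.,
$$\mathfrak d(P,Q)=\sup_{f\in\mathcal F}|Pf-Qf|.$$

**Assumption 1.** There are consequences $\bot,\top$ with $f(\bot)=0$ and $f(\top)=1$ for all $f\in\mathcal F$.

**Assumption 2.** There is a constant $\kappa$ such that $\mathbb E\,\mathfrak d(x,P)\le\kappa/\sqrt n$ for every $P$ and $n$, where $x$ is an $n$-sample from $P$.

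Assumption 2 holds if the upper level sets of $\mathcal F$ have finite VC dimension, which is the condition in Theorem 1 of Jansen et al. This follows from $f=\int_0^1\mathbf 1\{f\ge a\}\,da$ and the maximal inequality for VC classes (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14).

**Definition 4.** The **height** $H(\delta)$ is the supremum of all $L$ for which there are laws $R_0\precsim R_1\precsim\dots\precsim R_L$ with $\mathfrak d(R_{i-1},R_i)\ge\delta$ for every $i$.

Let $N(\delta)$ be the least $n$ for which some ECF, path independent on protocols with $n$ trials per action, satisfies
$$\Pr(i\text{ beats }j)\ge\tfrac9{10}\quad\text{whenever }P_i\succsim P_j\text{ and }\mathfrak d(P_i,P_j)\ge\delta.\tag{3}$$
If there is no such $n$, put $N(\delta)=\infty$.

**Theorem 3.** *Let Assumption 1 hold and let $0<\delta\le1/4$.*

i) $N(\delta)\ge H(4\delta)^2/125$.

ii) *Under Assumption 2,* $N(\delta)\le\bigl\lceil1600\,\kappa^2(H(\delta/4)+1)^2\bigr\rceil$.

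iii) *Under Assumption 2, let $\delta_n\to0$ and $H(\delta_n/4)\sqrt{\log n/n}\to0$. Then, on protocols with equal trial numbers, some path independent consistent approximator detects every dominance of $\mathfrak d$-gap at least $\delta_n$ with probability tending uniformly to one.*

*Proof.* See Appendix. □

**Corollary 1.** *For FSD on a totally ordered set of $h+1$ consequences, with $\mathfrak d$ the Kolmogorov distance, $N(\delta)\asymp h^2/\delta^2$ with absolute constants. For FSD on $[0,1]$, $N(1/4)=\infty$.*

*Proof.* See Appendix. □

Without path independence, comparing empirical distribution functions achieves (3) with $O(\delta^{-2})$ trials in both cases. Jansen et al. note that finite *width* of the consequence order gives the finite VC dimension their guarantees require. Transitive detection requires control of its *height* as well.

## 6. Summary, Discussion, and Future Research

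### 6.1 Summary

The intransitivity in Example 1 cannot be removed by a better local regularization. A consistent agent with incomplete preferences has three options. She can give up path independence and keep only acyclicity. She can let her comparisons depend on the trial numbers of actions outside the menu. Or she can restrict the imbalance of her protocols, at the cost determined by Theorem 2. Even perfect balance leaves the cost described by Theorem 3.

### 6.2 Discussion and Future Research

The results concern guarantees over all laws. For any *fixed* laws, a consistent approximator is eventually path independent, because it eventually equals $ch$. Accordingly, the laws in Theorem 1 iii) depend on $k$.

We have followed Jansen et al. in using deterministic ECFs. The proof of Theorem 1 iii) applies unchanged to rules that share a random seed across menus. The lower-bound proofs of Theorems 2 and 3 do not, and we leave open how much shared randomness helps there. We also leave open the exact dependence of $N(\delta)$ on $\kappa$ for partially ordered consequences.

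## Appendix

### A1. Three Lemmas

We identify samples with their empirical laws where convenient, and write TV for total variation distance. Put
$$\rho(P,Q)=\sum_j2^{-j}(Qf_j-Pf_j)^+,\qquad\varepsilon_n=3\sqrt{\log(en)/n}.$$
The function $\rho$ satisfies the triangle inequality, and $\rho(P,Q)=0$ if and only if $P\succsim Q$. The sequence $\varepsilon_n$ decreases to zero.

Call an $n$-sample $x$ from $P$ **accurate** if
$$D:=|xu-Pu|+\sum_j2^{-j}|xf_j-Pf_j|\le\varepsilon_n.$$

**Lemma 1.** *An $n$-sample is accurate with probability at least $1-(en)^{-2}$. Hence, almost surely, all sufficiently long initial segments are accurate. If $x,y$ are accurate samples of sizes $m,n$ from $P,Q$, then*
$$|(xu-yu)-(Pu-Qu)|\le\varepsilon_m+\varepsilon_n,\qquad|\rho(x,y)-\rho(P,Q)|\le\varepsilon_m+\varepsilon_n.\tag{4}$$

*Proof.* Each average has variance at most $1/(4n)$, so $\mathbb ED\le n^{-1/2}$. Changing one observation changes $D$ by at most $2/n$. McDiarmid's (1989) inequality therefore gives $\Pr(D>n^{-1/2}+t)\le e^{-nt^2/2}$. Take $t=2\sqrt{\log(en)/n}$. The second claim follows from the Borel–Cantelli lemma, and (4) from the triangle inequality. □

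**Lemma 2.** *If $\succsim$ is incomplete, there are laws $P_{s,t}=R+s\mu+t\nu$, for $s,t\in[-1,1]$, such that*

a) *$P_{s,t}\succ P_{s',t}$ whenever $s>s'$;*

b) *$P_{s,t}\not\succsim P_{s',t'}$ whenever $t<t'$;*

c) $\mathrm{TV}(P_{s,t},P_{s,t'})\le|t-t'|$.

*Proof.* Take $P\succ Q$ and an incomparable pair $P',Q'$. Put $\mu_0=P-Q$ and $\nu_0=P'-Q'$, and let $V$ be their span. The set
$$K=\{\sigma\in V:\sigma f\ge0\text{ for all }f\in\mathcal F\}$$
is a closed convex cone. It contains $\mu_0$, but none of $-\mu_0$, $\nu_0$, $-\nu_0$. In particular, $V$ is a plane.

Suppose $K$ contained a line through the origin. That line would miss $\mu_0$, so $K$ would contain a closed half-plane, and hence one of $\pm\nu_0$. This is impossible, so $K$ is a ray or a sector of angle less than $\pi$.

Let $\mu$ generate a boundary ray of $K$. Choose $\nu\in V$, independent of $\mu$, with $K\subseteq\{s\mu+t\nu:t\ge0\}$. Put $R=(P+Q+P'+Q')/4$. Every element of $V$ has total mass zero and a bounded $R$-density. Rescale $\mu$ and $\nu$ by positive factors so that their densities are at most $1/2$ in absolute value.

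Then each $P_{s,t}$ is a law, and c) holds. Claim a) holds because $\mu\in K$ and $-\mu\notin K$. Claim b) holds by the choice of $\nu$. □

For the last lemma, consider an ECF that is either local and path independent on $b$-balanced protocols, or path independent on protocols with $n$ trials per action. In both cases, whether action $i$ with sample $x$ beats action $j$ with sample $y$ depends only on $(i,x,j,y)$. We denote this by $(i,x)\rhd(j,y)$. No symmetry between actions is assumed.

Let $\Lambda,\Gamma$ be distributions of samples, each of a fixed size. We write:

- $\Lambda\rightsquigarrow\Gamma$ if, for **all** $i\ne j$, independent $x\sim\Lambda$ and $y\sim\Gamma$ satisfy $(i,x)\rhd(j,y)$ with probability at least $4/5$.
- $\Lambda\gg\Gamma$ if, for **some** $i\ne j$, there are sets $A,B$ with $\Lambda(A)>1/2$ and $\Gamma(B)>1/2$ such that $(i,x)\rhd(j,y)$ for **every** $(x,y)\in A\times B$.

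The second relation can be extended along arbitrarily long chains without accumulating error probabilities.

**Lemma 3.** *Assume, in each statement, that the three sample sizes involved can occur together in an admitted protocol.*

a) *If $\Lambda\rightsquigarrow\Theta$ and $\Theta'\rightsquigarrow\Gamma$, where $\Theta,\Theta'$ have the same sample size and $\mathrm{TV}(\Theta,\Theta')\le1/10$, then $\Lambda\gg\Gamma$.*

b) *If $\Lambda'\rightsquigarrow\Lambda\gg\Gamma$, then $\Lambda'\gg\Gamma$. If $\Lambda\gg\Gamma\rightsquigarrow\Gamma'$, then $\Lambda\gg\Gamma'$.*

*Proof.* a) For a sample $w$, put
$$A_w=\{x:(1,x)\rhd(2,w)\},\qquad B_w=\{y:(2,w)\rhd(3,y)\}.$$
By Markov's inequality, $\{w:\Lambda(A_w)>1/2\}$ has $\Theta$-measure at least $3/5$. Likewise, $\{w:\Gamma(B_w)>1/2\}$ has $\Theta'$-measure at least $3/5$, and hence $\Theta$-measure at least $1/2$. Some $w$ therefore lies in both sets. By (1), $(1,x)\rhd(3,y)$ on $A_w\times B_w$.

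b) Let $i,j,A,B$ witness $\Lambda\gg\Gamma$, and let $l$ be a third action. Put
$$A'=\bigl\{x':\Lambda\{x\in A:(l,x')\rhd(i,x)\}>0\bigr\}.$$
The relation $(l,x')\rhd(i,x)$ fails almost everywhere on $(A')^c\times A$. Hence $(1-\Lambda'(A'))\Lambda(A)\le1/5$, which gives $\Lambda'(A')>3/5$.

For $x'\in A'$ and $y\in B$, there is an $x\in A$ with $(l,x')\rhd(i,x)\rhd(j,y)$. By (1), $(l,x')\rhd(j,y)$. This proves the first statement, and the second is symmetric. □

### A2. Proofs of the Theorems

Each construction below defines a relation $\sqsupset$ between samples and selects the actions whose samples are $\sqsupset$-maximal in the menu. For consistency, it suffices to check three cases for large accurate samples $x$ from $P$ and $y$ from $Q$. We need $x\sqsupset y$ if $P\succ Q$, and $x\not\sqsupset y$ if $P\sim Q$ or $P\not\succsim Q$.

#### Proof of Theorem 1

**i)** For samples of sizes $m,n$, let
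$$x\sqsupset y\iff xu-yu>\varepsilon_m+\varepsilon_n\ \text{ and }\ \rho(x,y)\le\varepsilon_m+\varepsilon_n.\tag{5}$$
This rule is local. It is acyclic because $x\sqsupset y$ implies $xu>yu$.

By (4), both inequalities eventually hold if $P\succ Q$. The first fails if $P\sim Q$, and the second eventually fails if $P\not\succsim Q$. So the rule is consistent. The same bounds show that it has resolution $5\varepsilon_n$.

For the second rule, put $\varepsilon=\varepsilon_{\underline z}$ and let
$$x\sqsupset y\iff xu-yu>\varepsilon^{-1/2}\rho(x,y)+2\varepsilon.$$
By the triangle inequality for $\rho$, this is a strict partial order. If $P\succ Q$, the right side is at most $2\sqrt\varepsilon+2\varepsilon\to0$, while the left side tends to $Pu-Qu>0$. If $P\sim Q$, the left side is at most $2\varepsilon$. If $P\not\succsim Q$, the right side tends to infinity.

**ii)** If $\succsim$ is complete, then $u$ represents it. Let $x\sqsupset y$ if and only if $xu-\varepsilon_m>yu+\varepsilon_n$. This is a local strict partial order. By (4), it is consistent and has resolution $5\varepsilon_n$. The converse follows from iii) and (1).

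**iii) and iv)** We start with an argument common to both parts. Let $(P^1_t,P^2_t,P^3_t)$, $t\in[0,1]$, be laws with $\mathrm{TV}(P^2_t,P^2_{t'})\le|t-t'|$.

By weak consistency and locality, for each $t$ there is an integer $k(t)$ with the following property. Under the laws indexed by $t$, the choices from $\{1,2\}$ and from $\{2,3\}$ are each correct with probability at least $1-\eta/4$, whenever the two samples concerned have size at least $k(t)$.

Since $[0,1]$ is uncountable, there is a $k\ge k_0$ for which $\{t:k(t)\le k\}$ is infinite. Choose $t<t'$ in this set with $k\cdot(t'-t)\le\eta/4$. Give the three actions the laws $P^1_t,P^2_t,P^3_{t'}$. Let $z_2=k$, and let $z_1,z_3$ be large. Then:

- The choice from $\{1,2\}$ is the population choice for $(P^1_t,P^2_t)$, except with probability at most $\eta/4$.
- The choice from $\{2,3\}$ is the population choice for $(P^2_{t'},P^3_{t'})$, except with probability at most $\eta/2$. Here we use that $k$-samples from $P^2_t$ and $P^2_{t'}$ are within $\eta/4$ in total variation.
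- The choice from $\{1,3\}$ is the population choice for $(P^1_t,P^3_{t'})$, except with probability at most $\eta/4$. Weak consistency applies because, by locality, this choice is the same as if $z_2$ were large too.

All three statements therefore hold together with probability at least $1-\eta$.

For iii), take $(P^1_t,P^2_t,P^3_t)=(P_{1,t},P_{0,t},P_{-1,t})$ from Lemma 2. The first two choices are $\{1\}$ and $\{2\}$ by Lemma 2 a). The third contains 3 by Lemma 2 b).

For iv), take $\eta<1$ and $P^1_t=P^2_t=P^3_t=(1-t)Q+tP$, where $P\succ Q$. The three choices are $\{1,2\}$, $\{2,3\}$ and $\{3\}$. No complete preorder produces these. □

#### Proof of Theorem 2

**Necessity.** Suppose the ECF is local, path independent and weakly consistent, and has resolution $\delta$. Suppose also that the series in (2) converges. Take the family of Lemma 2 and put $c=\mu u$, which is positive because $u$ is a gauge.

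Choose $k_*$ so large that $\sum_{k\ge k_*}\delta(n_k)\le c$, and that the probability in Definition 3 is at least $4/5$ whenever $m\ge n_{k_*}$. For $k\ge k_*$, define
$$t=\frac1{10\,n_{k_*}},\qquad s_k=\frac1c\sum_{j=k_*}^{k-1}\delta(n_j)\in[0,1],\qquad\Lambda_k=P_{s_k,0}^{\otimes n_k},\qquad\Gamma_k=P_{-s_k,t}^{\otimes n_k}.$$
Every protocol with trial numbers in $\{n_k,n_{k+1}\}$ is $b$-balanced. Each application of Lemma 3 below involves only two such sizes.

Since $c(s_{k+1}-s_k)=\delta(n_k)$, Lemma 2 a) and the resolution property give
$$\Lambda_{k+1}\rightsquigarrow\Lambda_k,\qquad\Gamma_k\rightsquigarrow\Gamma_{k+1}.$$
Moreover, $s_{k_*}=0$, so $\mathrm{TV}(\Lambda_{k_*},\Gamma_{k_*})\le n_{k_*}t=1/10$. Lemma 3 a) yields $\Lambda_{k_*+1}\gg\Gamma_{k_*+1}$. Applying both parts of Lemma 3 b) at each step, we obtain by induction
$$\Lambda_k\gg\Gamma_k\qquad\text{for all }k>k_*.$$

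Because $s_{k+1}\le1$, the resolution property also gives $P_{1,0}^{\otimes n_{k+1}}\rightsquigarrow\Lambda_k$ and $\Gamma_k\rightsquigarrow P_{-1,t}^{\otimes n_{k+1}}$. Two further applications of Lemma 3 b) show that
$$P_{1,0}^{\otimes n_{k+1}}\gg P_{-1,t}^{\otimes n_{k+1}}\qquad\text{for all }k>k_*.$$
Some pair $(i,j)$ witnesses this for infinitely many $k$. Give these two actions the fixed laws $P_{1,0}$ and $P_{-1,t}$. Then $i$ beats $j$ with probability above $1/4$ for arbitrarily large equal trial numbers. But $P_{1,0}\not\succsim P_{-1,t}$ by Lemma 2 b), which contradicts weak consistency.

**Sufficiency.** Assume (2), and put
$$\ell(n)=\frac14\sum_{k:\,n_k\le n}\delta(n_k),\qquad\lambda_n=\inf_{j\ge n}\sqrt{\delta(j)/\varepsilon_j}.$$
Both sequences are nondecreasing and tend to infinity. Also $\varepsilon_n=o(\delta(n))$ and $\lambda_n\varepsilon_n\le\sqrt{\delta(n)\varepsilon_n}=o(\delta(n))$.

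If $n_k>m$, then $n_{k+1}>m+b(m)$. So the interval $(m,m+b(m)]$ contains at most one ladder point, and
$$\ell(n)-\ell(m)\le\delta(m)/4\qquad\text{for }m\le n\le m+b(m).\tag{6}$$

For samples $x,y$ of sizes $m,n$, let $x\sqsupset y$ if there is an integer $r$ with $1\le r\le\min(m,n)$ and
$$xu-yu>\lambda_r\,\rho(x,y)+\bigl[\ell(m)+\ell(n)-2\ell(r)\bigr]+\varepsilon_m+\varepsilon_n.\tag{7}$$
This relation is local and irreflexive.

*Transitivity.* Let $x\sqsupset y\sqsupset w$, with sizes $m,n,p$ and witnesses $r_1,r_2$. Put $r=\min(r_1,r_2)\le\min(m,p)$ and $r'=\max(r_1,r_2)\le n$. Add the two inequalities (7). The $\rho$-terms sum to at least $\lambda_r\rho(x,w)$. The brackets sum to
$$\ell(m)+\ell(p)-2\ell(r)+2\bigl(\ell(n)-\ell(r')\bigr)\ \ge\ \ell(m)+\ell(p)-2\ell(r).$$
Hence $r$ witnesses $x\sqsupset w$, and the ECF is path independent on all protocols.

*Resolution.* Let $x,y$ be accurate samples from $P\succsim Q$ in a $b$-balanced protocol. Let $r$ be the smaller of their sizes, and suppose $Pu-Qu\ge\delta(r)$. By (4), the left side of (7) is at least $\delta(r)-2\varepsilon_r$. By (4) and (6), the right side is at most
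$$2\lambda_r\varepsilon_r+\delta(r)/4+2\varepsilon_r.$$
So (7) holds once $r$ exceeds a bound that does not depend on $P,Q$. By Lemma 1, the ECF has resolution $\delta$.

*Consistency.* Since $\delta(r)\to0$, the preceding paragraph covers the case $P\succ Q$. If $P\sim Q$, then $xu-yu\le\varepsilon_m+\varepsilon_n$, so (7) fails.

If $P\not\succsim Q$, then eventually $\rho(x,y)\ge\rho_0:=\rho(P,Q)/2>0$. Fix $r_0$ with $\lambda_{r_0}\rho_0>1$. For $r\ge r_0$, the first term on the right of (7) exceeds 1. For $r<r_0$, the bracket is at least $\ell(m)+\ell(n)-2\ell(r_0)$, which eventually exceeds 1. All terms on the right are nonnegative and the left side is at most 1. So (7) eventually fails for every $r$. □

#### Proof of Theorem 3

Write $[c]$ for the point mass at $c\in C$.

**i)** Let $R_0\precsim\dots\precsim R_L$ have consecutive distances at least $4\delta$. Suppose that a path independent ECF satisfies (3) for some $n\le L^2/125$, so that in particular $L\ge2$. Define
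$$Q_{i,\theta}=\tfrac14R_i+\theta[\top]+(\tfrac34-\theta)[\bot],\qquad\theta_i=\tfrac58-\tfrac i{2L},\qquad\Sigma_i=Q_{i,\theta_i}^{\otimes n}.$$

We first show that moving from $\theta_{i-1}$ to $\theta_i$ is hard to notice. For fixed $i$, the law $Q_{i,\theta}$ is the image of the three-point law $(\frac14,\theta,\frac34-\theta)$ under a Markov kernel that does not depend on $\theta$. For $\theta,\theta'\in[\frac18,\frac58]$, the Kullback–Leibler divergence of $Q_{i,\theta'}$ from $Q_{i,\theta}$ is thus at most the $\chi^2$-divergence of the three-point laws, which is
$$(\theta-\theta')^2\Bigl(\frac1\theta+\frac1{3/4-\theta}\Bigr)\le10(\theta-\theta')^2.$$
Pinsker's inequality gives
$$\mathrm{TV}\bigl(Q_{i,\theta_{i-1}}^{\otimes n},\Sigma_i\bigr)\le\frac{\sqrt{5n}}{2L}\le\frac1{10}.$$

Now $Q_{i,\theta_{i-1}}\succsim Q_{i-1,\theta_{i-1}}$, with distance at least $\delta$. So (3) and the last bound give $\Sigma_i\rightsquigarrow\Sigma_{i-1}$ for $i=1,\dots,L$. Lemma 3 a) yields $\Sigma_2\gg\Sigma_0$, and repeated use of Lemma 3 b) yields $\Sigma_L\gg\Sigma_0$. Hence there are actions $j\ne l$ such that, under the laws $P_j=Q_{L,\theta_L}$ and $P_l=Q_{0,\theta_0}$, action $j$ beats $l$ with probability above $1/4$.

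On the other hand, $P_lf\ge5/8$ and $P_jf\le3/8$ for every $f\in\mathcal F$. Since $\delta\le1/4$, condition (3) says that $l$ beats $j$ with probability at least $9/10$. The two events are disjoint, which is a contradiction.

**ii) and iii)** We may assume $H:=H(\delta/4)<\infty$. Let $0<\tau\le1/(2(H+1))$. Mixtures of $[\bot]$ and $[\top]$ show that $H+1>4/\delta$, so $\tau<\delta/8$. For $n$-samples, write $x\to y$ if
$$\inf_f(xf-yf)\ge-\tau\quad\text{and}\quad\sup_f(xf-yf)\ge\delta/2.$$
Let $\sqsupset$ be the transitive closure of $\to$. It is analytic, and hence universally measurable.

We claim that no sequence of samples $x_0,\dots,x_{H+1}$ satisfies
$$\inf_f(x_if-x_{i-1}f)\ge-2\tau\quad\text{and}\quad\sup_f(x_if-x_{i-1}f)\ge\delta/2-2\tau\qquad\text{for all }i\ge1.\tag{8}$$
Given such a sequence, consider the laws $R_i=\frac12x_i+i\tau[\top]+(\frac12-i\tau)[\bot]$. They satisfy
$$R_if-R_{i-1}f=\tfrac12(x_if-x_{i-1}f)+\tau.$$
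So they form a dominance chain of length $H+1$ with consecutive distances at least $\delta/4$. This contradicts the definition of $H$ and proves the claim.

We deduce that
$$x\sqsupset y\quad\Longrightarrow\quad\inf_f(xf-yf)\ge-H\tau\ \text{ and }\ \mathfrak d(x,y)>\tau.\tag{9}$$
The first conclusion holds because every $\to$-path has at most $H$ steps. For the second, suppose $x=x_L\to\dots\to x_0=y$ and $\mathfrak d(x,y)\le\tau$. Replacing $x_0$ by $x$ gives a closed path whose steps satisfy the inequalities in (8). Traversing it repeatedly contradicts the claim.

By (9), $\sqsupset$ is irreflexive. It is therefore a strict partial order, and its ECF is path independent. Furthermore,
$$P\succsim Q,\quad\mathfrak d(P,Q)\ge\delta,\quad\mathfrak d(x,P)+\mathfrak d(y,Q)\le\tau\quad\Longrightarrow\quad x\to y.\tag{10}$$

For ii), take $\tau=1/(2(H+1))$. By Markov's inequality, the last premise of (10) fails with probability at most $4\kappa(H+1)/\sqrt n$. This is at most $1/10$ when $n\ge1600\kappa^2(H+1)^2$.

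For iii), take $\delta=\delta_n$ and $\tau=2(\kappa+1)\sqrt{\log(en)/n}$. Then $(H+1)\tau\to0$, so the construction applies for all large $n$. For the remaining $n$, use the empty relation. Assumption 2 and McDiarmid's inequality give
$$\Pr\bigl(\mathfrak d(x,P)>\tau/2\bigr)\le(en)^{-2}.$$
Together with (10), this proves the uniform detection claim.

By the Borel–Cantelli lemma, almost surely all samples are eventually within $\tau/2$ of their laws. The case $P\succ Q$ then follows from (10). If $P\sim Q$, then $\mathfrak d(x,y)\le\tau$, so $x\not\sqsupset y$ by (9). If $P\not\succsim Q$, then $\inf_f(xf-yf)$ tends to a negative number while $H\tau\to0$, so again eventually $x\not\sqsupset y$ by (9). □

#### Proof of Corollary 1

Take $C=\{0,\dots,h\}$ and $\mathcal F=\{\mathbf 1\{\cdot\ge j\}:1\le j\le h\}$. Assumption 1 holds. Assumption 2 holds with an absolute constant, since the VC dimension is one.

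If $P\succsim Q$, the difference of their means is $\sum_{f\in\mathcal F}(Pf-Qf)\ge\mathfrak d(P,Q)$. Hence $H(\delta)\le h/\delta$. Conversely, move a unit mass from $0$ to $h$ one level at a time, in $\lfloor1/\delta\rfloor$ equal portions per level. This gives $H(\delta)\ge h\lfloor1/\delta\rfloor$ for $\delta\le1$. Theorem 3 now yields $N(\delta)\asymp h^2/\delta^2$.

On $[0,1]$, take $\mathcal F=\{\mathbf 1_{(a,1]}:a\in\mathbb Q\cap[0,1)\}$. The point masses form a dominance chain in which distinct elements have distance 1. So $H(1)=\infty$, and Theorem 3 i) gives $N(1/4)=\infty$. □
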